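# Approximating the Most Probable Set of Threads in a Structured Determinantal Point Process

Claude

*Autonomous unpublished manuscript*

## Abstract

A fixed-size structured determinantal point process ($k$-SDPP) is a distribution over sets of $k$ *threads*: paths of $T$ documents in a graph, with multiplicative qualities and additive features. It can be sampled exactly in polynomial time. We ask how well its *most probable* set can be approximated. We give a deterministic polynomial-time algorithm whose output has probability within a factor $O(\sqrt T)^k$ of the maximum, for any graph, qualities and feature dimension. We then show that, under the Exponential Time Hypothesis, the factor per thread cannot be improved to $o(\sqrt T/\log T)$. This holds for every fixed $k\ge1$, even with uniform qualities and binary features. Under that hypothesis, the best factor per thread is therefore $\sqrt T$, up to one logarithm.

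## 1 Introduction

A summary of a large document collection should be salient without being repetitive. Gillenwater, Kulesza, and Taskar (2012a) formalized this goal with the $k$-SDPP, which scores a set of $k$ document threads by a determinant. Although there may be $n^T$ threads of length $T$ on $n$ documents, message passing can normalize and sample the model exactly. Their timelines are produced by sampling.

A reader who will see only one set of timelines might prefer the best set to a random one. This is the maximum a posteriori (MAP) problem. For an ordinary chain model it is no harder than sampling, since one replaces sums by maxima. That substitution fails for SDPPs, whose messages carry second moments of the features. Raising the weight on quality does not help either, because it changes the objective.

In this work we ask what the thread structure costs in MAP inference. For explicitly listed items the answer is known: a constant factor per item is both achievable and unavoidable. For threads, the loss might conceivably remain constant, or grow with the feature dimension or the size of the collection. We show that the thread length alone controls it.

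Our contributions are: (1) a deterministic polynomial-time $(2500\sqrt T)^k$-approximation (Theorem 1); (2) a proof that, under the Exponential Time Hypothesis (ETH), no polynomial-time algorithm achieves $\gamma(T)^k$ with $\gamma(T)=o(\sqrt T/\log T)$, for any fixed $k$ (Theorem 2); and (3) the same lower bound, with exponent $k-1$, when $k\ge2$ and thread features are rescaled to unit length, so that only diversity is being optimized (Corollary 1).

## 2 Related Work

SDPPs are due to Kulesza and Taskar (2010), and $k$-SDPPs over threads to Gillenwater et al. (2012a). Both papers concentrate on sampling. Prasad, Jegelka, and Batra (2014) maximize other diversity objectives over structured items. We have not found earlier work on how the approximability of SDPP MAP depends on the size of the structures.

For explicitly listed items, Nikolov (2015) gave an $e^{k+o(k)}$-approximation to the largest $k\times k$ principal minor, and Çivril and Magdon-Ismail (2013) proved NP-hardness within $2^{ck}$ for some $c>0$. Gillenwater et al. (2012b) and Ohsaka (2022) study the problem without a size constraint. Applied to threads, the algorithms need a list of up to $n^T$ items, and the lower bounds do not grow with $T$. Methods that maximize a squared norm using only a linear optimization oracle lose a factor of order $D/\log D$ in dimension $D$ (Brieden et al., 2001).

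Our algorithm borrows several ideas. Aligning a solution with one guessed vector is also the source of a square-root ratio for sparse PCA (Chan et al., 2016). Splitting paths at their midpoints resembles the recursive greedy method of Chekuri and Pál (2005). The passage from one thread to $k$ uses the relaxation and rounding approach of Nikolov (2015) and Nikolov and Singh (2016), together with the vertex-direction method of optimal design (Fedorov, 1972). The new step is a decomposition of a thread into detours that can be switched off independently without losing quality.

For the lower bound, the closest results are the ETH-hardness of approximating constraint satisfaction problems with few variables and large alphabets (Dinur and Manurangsi, 2018; Guruswami et al., 2024). They do not transfer directly, since our objective must be a squared norm. The obvious embedding gives each pair of variables its own coordinates, and leaves a gap of at most 2. We take vector-valued encodings from Guruswami et al., and the use of affine shifts and vanishing certificates from algebraic PCPs (Polishchuk and Spielman, 1994; Ben-Sasson and Sudan, 2008). Nearly transitive consistency graphs go back to Raz and Safra (1997) and also appear in the work of Dinur and Manurangsi. Our proof does not invoke a PCP theorem.

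## 3 Framework

A collection is a directed graph $G=(V,E)$ on $n$ documents. Nodes and edges have positive rational qualities $q$, and each node has a feature vector $\phi(v)\in\mathbb Q^D$. A thread is a sequence $y=(y^{(1)},\dots,y^{(T)})$ that follows edges of $G$, and

$$q(y)=\prod_{t=1}^{T}q(y^{(t)})\prod_{t=1}^{T-1}q(y^{(t)},y^{(t+1)}),\qquad \phi(y)=\sum_{t=1}^T\phi(y^{(t)}).\tag{1}$$

Write $b_y=q(y)\phi(y)$ and $L_{yy'}=b_y^\top b_{y'}$. The $k$-SDPP gives each set $Y$ of $k$ threads probability proportional to $\det(L_Y)$. As the SDPP factorization requires, the sum in (1) is not rescaled; only Corollary 1 considers rescaling.

Let $\mathrm{OPT}=\max_{|Y|=k}\det(L_Y)$. We assume that $\mathrm{OPT}>0$, so the model is defined and $k\le D$. An algorithm is an *$R$-approximation* if it returns a set $Y$ of size $k$ with $\det(L_Y)\ge\mathrm{OPT}/R$. Running times refer to the bit length $s$ of the input, with $T$ written in unary. We write $z_+=\max(z,0)$, and logarithms are to base 2.

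## 4 Approximating the mode

**Theorem 1.** *There is a deterministic polynomial-time $(2500\sqrt T)^k$-approximation for MAP inference in $k$-SDPPs over threads, where $k$ and $T$ are part of the input.*

The guarantee does not depend on $n$, on $D$, or on the range of the qualities. Features may have either sign, as they do after random projection. We first treat a single thread, and then use that algorithm as an oracle.

### 4.1 One thread

**Proposition 1.** *Let $\alpha=459\sqrt T$. Given a rational positive semidefinite matrix $A$, we can find in polynomial time a thread $y$ with $b_y^\top Ab_y\ge\alpha^{-1}\max_{y'}b_{y'}^\top Ab_{y'}$.*

We need a standard rounding argument for paths with two criteria, in the style of Hassin (1992).

**Lemma 1.** *Consider a layered multigraph whose source–sink paths have $m$ arcs, with rational arc weights $a_e>0$ and lengths $\ell_e\ge0$. In polynomial time we can find a source–sink path on which $(\prod_e a_e)(\sum_e\ell_e)$ is at least half its maximum.*

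*Proof.* If the maximum is zero, any path will do. Otherwise, try each positive arc length $\lambda$ as the largest length on an optimal path. Delete longer arcs, and round the other lengths down to multiples of $\lambda/(2m)$. The rounded total takes at most $2m^2+1$ values, and dynamic programming finds a path of largest weight for each. Return the best path found. For the correct $\lambda$, rounding reduces the optimal path's length by at most $\lambda/2$, which is at most half of that length. □

*Proof (of Proposition 1).* In this proof $\langle u,v\rangle=u^\top Av$, and $\|\cdot\|$ is the associated seminorm. The *value* of a thread is $q(y)\|\phi(y)\|$.

**Unrolling.** Choose $M=2^h$ with $T+1\le M\le2T$, and build a graph with layers $0,\dots,M$. Layers $1,\dots,T$ are copies of $V$, joined according to $E$. Every other layer is a single dummy node, joined to all nodes of the adjacent layers. Move each document's quality and features onto its incoming arcs. Dummy nodes and their arcs add quality factors of 1 and zero features. Threads are now exactly the source–sink paths. Whenever $w$ is reachable from $u$, fix a path $P_{uw}$ of maximum quality from $u$ to $w$.

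**Detours.** For $0\le j<h$, cut the range $[0,M]$ into $2^j$ equal intervals. A *detour* of level $j$ is a triple $\tau=(u,v,w)$ of nodes in the first, middle and last layers of one interval, such that $P_{uv}$ and $P_{vw}$ exist. Set

$$q(\tau)=q(P_{uv})\,q(P_{vw}),\qquad\delta_\tau=\phi(P_{uv})+\phi(P_{vw})-\phi(P_{uw}).$$

A *plan* $\pi$ of level $j$ is a sequence of $2^j$ detours leading from source to sink, each starting where the previous one ends. Its quality is $q(\pi)=\prod_{\tau\in\pi}q(\tau)$. Plans are paths in a layered multigraph of polynomial size, so Lemma 1 applies to them.

For $S\subseteq\pi$, let $y_S$ be the thread that follows $P_{uv}P_{vw}$ for detours in $S$, and $P_{uw}$ for the other detours of $\pi$. Since $q(P_{uw})\ge q(\tau)$,

$$q(y_S)\ge q(\pi),\qquad\phi(y_S)=\phi(y_\emptyset)+\sum_{\tau\in S}\delta_\tau.\tag{2}$$

**Candidates.** The first candidate is $y_0=P_{\mathrm{source},\mathrm{sink}}$. At each level $j$ we add candidates of two kinds.

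1. Use Lemma 1 to find a plan $\pi$ approximately maximizing $q(\pi)^2\sum_{\tau\in\pi}\|\delta_\tau\|^2$. Choose signs $\epsilon_\tau$ one at a time, so that each $\epsilon_\tau\delta_\tau$ has nonnegative inner product with the sum of its predecessors. Then $\|\sum\epsilon_\tau\delta_\tau\|^2\ge\sum\|\delta_\tau\|^2$. With $S=\{\tau:\epsilon_\tau=1\}$, add $y_S$ and $y_{\pi\setminus S}$.

2. For every detour $\sigma$ of level $j$, use Lemma 1 to find a plan $\pi$ approximately maximizing $q(\pi)\sum_{\tau\in\pi}\langle\delta_\sigma,\delta_\tau\rangle_+$. With $S=\{\tau\in\pi:\langle\delta_\sigma,\delta_\tau\rangle>0\}$, add $y_S$ and $y_\emptyset$.

Return the candidate of largest value, and call this value $B$.

**Guarantee.** If $y_S$ and $y_{S'}$ are candidates from the same plan $\pi$, then (2) gives $q(\pi)\|\phi(y_S)-\phi(y_{S'})\|\le2B$. In the first step this difference of features is $\sum\epsilon_\tau\delta_\tau$. In the second, its inner product with $\delta_\sigma$ is $\sum\langle\delta_\sigma,\delta_\tau\rangle_+$. Allowing for the factor 2 in Lemma 1, *every* plan $\pi$ and detour $\sigma$ of level $j$ therefore satisfy

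$$q(\pi)^2\sum_{\tau\in\pi}\|\delta_\tau\|^2\le8B^2,\qquad q(\pi)\sum_{\tau\in\pi}\langle\delta_\sigma,\delta_\tau\rangle_+\le4B\|\delta_\sigma\|.\tag{3}$$

Sum the second inequality over $\sigma\in\pi$, then apply Cauchy–Schwarz and the first:

$$q(\pi)^2\Big\|\sum_{\tau\in\pi}\delta_\tau\Big\|^2\le4B\,q(\pi)\sum_{\sigma\in\pi}\|\delta_\sigma\|\le8\sqrt2\cdot2^{j/2}B^2.\tag{4}$$

Now take any thread $y^*$. Let $y_j$ keep the nodes of $y^*$ in layers divisible by $M/2^j$, joining consecutive ones by the paths $P_{uw}$. Thus $y_0$ is the first candidate, $y_h=y^*$, and $q(y_j)\ge q(y^*)$ for all $j$. The nodes kept in $y_{j+1}$ form a plan $\pi_j$ of level $j$ with

$$q(\pi_j)=q(y_{j+1}),\qquad\sum_{\tau\in\pi_j}\delta_\tau=\phi(y_{j+1})-\phi(y_j).$$

Telescoping and using (4),

$$q(y^*)\|\phi(y^*)\|\le B+(8\sqrt2)^{1/2}\,\frac{M^{1/4}-1}{2^{1/4}-1}\,B\le18M^{1/4}B.$$

Squaring gives a ratio of at most $324\sqrt{2T}\le459\sqrt T$. □

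### 4.2 Sets of threads

Let $e_k(X)$ be the sum of the $k\times k$ principal minors of $X$, with $e_0=1$. For a distribution $\mu$ on threads, put $X_\mu=\sum_y\mu(y)b_yb_y^\top$. We use three standard facts.

- By Cauchy–Binet, $e_k(X_\mu)=\sum_{|Y|=k}\det(L_Y)\prod_{y\in Y}\mu(y)$.
- For $X\succeq0$, the gradient $A(X)=\sum_{i=0}^{k-1}(-1)^ie_{k-1-i}(X)X^i$ of $e_k$ is positive semidefinite, and $e_k(X+\theta bb^\top)=e_k(X)+\theta\,b^\top A(X)b$.
- The function $e_k^{1/k}$ is concave on positive semidefinite matrices (Gårding, 1959).

*Proof (of Theorem 1).* Call Proposition 1 $k$ times, each time with $A$ the projector orthogonal to the vectors $b_y$ already found. Since $\mathrm{OPT}>0$, this produces $k$ threads with linearly independent vectors. Let $\mu$ be uniform on them.

Now repeat the following step. With $X=X_\mu$, apply Proposition 1 to $A(X)$, obtaining a thread $y$. If $b_y^\top A(X)b_y\le2k\,e_k(X)$, stop. Otherwise add mass $1/(2k)$ at $y$ and renormalize $\mu$. This multiplies $e_k(X_\mu)$ by at least

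$$2\,(1+1/(2k))^{-k}\ge2e^{-1/2}>1.2.$$

The initial $e_k(X_\mu)$ is a positive rational of polynomial bit length, and $e_k(X_\mu)\le\max_y\|b_y\|_2^{2k}$ always. The loop therefore stops after polynomially many steps, and all numbers keep polynomial bit length.

On stopping, every thread satisfies $b_y^\top A(X)b_y\le2k\alpha\,e_k(X)$. Let $Y^*$ be optimal and let $X^*=\sum_{y\in Y^*}b_yb_y^\top$, so that $e_k(X^*)=\mathrm{OPT}$. Since $e_k^{1/k}$ is concave and homogeneous of degree one,

$$\mathrm{OPT}^{1/k}\le\tfrac1k\,e_k(X)^{1/k-1}\operatorname{tr}\big(A(X)X^*\big)\le2k\alpha\,e_k(X)^{1/k}.$$

For $k$ independent draws from $\mu$, the expected Gram determinant is thus

$$k!\,e_k(X)\ge\frac{k!}{(2k\alpha)^k}\,\mathrm{OPT}\ge(2e\alpha)^{-k}\,\mathrm{OPT}.$$

Suppose the first $i$ draws have Gram determinant $g$, and let $\Pi$ be the projector orthogonal to their vectors. The conditional expectation is then $g\,(k-i)!\,e_{k-i}(\Pi X\Pi)$, which we can compute. Choosing each draw from the support of $\mu$ to maximize it gives a set at least as good as the expectation. Finally, $2e\alpha<2500\sqrt T$. □

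## 5 Hardness of approximation

ETH asserts that 3-SAT requires time exponential in the number of variables. We use only the following consequence (Impagliazzo et al., 2001; see Cygan et al., 2016): *there is $\eta>0$ such that 3-colorability of $N$-vertex graphs of maximum degree 4 cannot be decided in time $O(2^{\eta N})$.*

**Theorem 2.** *Assume ETH. Fix $k\ge1$ and a function $\gamma(T)=o(\sqrt T/\log T)$. No algorithm with running time $f(T)\,s^{O(1)}$, for any function $f$, is a $\gamma(T)^k$-approximation for MAP inference in $k$-SDPPs over threads. This holds even if all qualities are 1 and all documents have binary features with the same number of ones.*

In particular, the obstacle is present when short threads run through a large collection. Binary features with a fixed number of ones are also the kind that Gillenwater et al. (2012a) construct before projecting.

For $k=1$ the objective is just the squared length of $\phi(y)$. The difficulty nevertheless persists when lengths are removed from the model.

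**Corollary 1.** *Assume ETH, fix $k\ge2$, and let $\gamma$ be as above. If $\phi(y)$ is replaced by $\phi(y)/\|\phi(y)\|$ in the kernel, then no algorithm with running time $f(T)\,s^{O(1)}$ is a $\gamma(T)^{k-1}$-approximation, even with unit qualities and nonnegative features.*

From here on, norms are Euclidean. Both statements will follow from one reduction.

**Proposition 2.** *There is an absolute constant $c_0$ with the following property. Fix a prime $p$ and an integer $d\ge1$ with $(2d)^{10}\le p$. Let $J$ be a graph of maximum degree 4 on $N$ vertices, with $N$ sufficiently large in terms of $p$ and $d$. In time $2^{c_0N(\log p)/d}$ we can either determine that $J$ is not 3-colorable, or build a collection such that:*

1. *the thread length is $T=p^2$, at least one thread exists, all qualities are 1, and every document has binary features with $p^9$ ones;*
2. *if $J$ is 3-colorable, some thread has $\|\phi(y)\|^2\ge p^{12}$;*
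3. *if $J$ is not 3-colorable, every thread has $\|\phi(y)\|^2\le240\,d\,p^{11}$.*

We will encode a coloring as a polynomial map and assign a hyperplane to each position of the thread. A document will be a claimed restriction of the map to that hyperplane. A large norm will force many documents to agree, and these can then be glued into a coloring.

Throughout, $\mathbb F=\mathbb F_p$ and $\Delta=30d<p$. A map from a subspace of $\mathbb F^{10}$ to $\mathbb F^\ell$ has *low degree* if each coordinate is a polynomial of total degree at most $\Delta$. We use the Schwartz–Zippel bound: a nonzero polynomial of degree $r$ vanishes on at most an $r/p$ fraction of the points. It follows that a polynomial of degree below $p$ that vanishes on a hyperplane is divisible by the hyperplane's linear form.

### 5.1 Colorings as polynomials

Let $\zeta$ generate $\mathbb F^\times$, and put $\Omega=\{\zeta^0,\dots,\zeta^{d-1}\}$. Call the $K=d^{10}$ points of $\Omega^{10}$ *cells*. The coordinatewise ratio of two cells lies in $\mathcal R=\{\zeta^i:|i|<d\}^{10}$, and $|\mathcal R|\le(2d)^{10}\le p$. For $c\in\mathcal R$, define the invertible linear map

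$$S_c\,x=(c_2x_2,\ c_3x_3,\ \dots,\ c_{10}x_{10},\ c_1x_1).$$

**Lemma 2.** *Let $N\ge16K^4$. In time polynomial in $N$, for fixed $p$ and $d$, we can construct a list of equations*

$$\Psi\big(x,F(x),F(S_cx)\big)=0\tag{5}$$

*in an unknown map $F:\mathbb F^{10}\to\mathbb F^\ell$, each with its own $\Psi$ and $c\in\mathcal R$. Here $\ell=O(N/d^{10})$, with an absolute implied constant. For low-degree $F$, each left side is a polynomial in $x$ of degree at most $3\Delta$. The graph $J$ is 3-colorable if and only if some low-degree $F$ satisfies all the equations at every $x$.*

*Proof.* Orient the edges of $J$ arbitrarily, and place each vertex $u$ in an independent uniformly random cell $\kappa(u)$. The variances of the vertex counts of the cells sum to at most $N$. There are at most $2N$ edges, and each meets at most six others. Hence the variances of the edge counts of the $K^2$ ordered pairs of cells sum to at most $14N$.

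By the method of conditional expectations, we can find a placement whose squared deviations from the means sum to at most $15N$. Each deviation is then at most $4\sqrt N\le N/K^2$. So each cell holds at most $2N/K$ vertices, and each ordered pair of cells at most $3N/K^2$ edges.

Give each vertex an index $i(u)\le2N/K$, distinct within its cell. Give each edge an index $j\le3N/K^2$, distinct within its ordered pair of cells. Let $E_{c,j}$ contain the edges $(u,v)$ of index $j$ with $\kappa(v)/\kappa(u)=c$. The tails of these edges lie in distinct cells.

For a cell $z$, let $\Lambda_z$ be the polynomial of degree below $d$ in each variable that is 1 at $z$ and 0 at the other cells. Let $\chi(a,b)=a^2+ab+b^2-1$. For $a,b\in\{0,1,-1\}$, we have $\chi(a,b)=0$ exactly when $a\ne b$.

Introduce unknown polynomials $f_i$ and $\bar f_i$ for each vertex index $i$, with the equations

$$f_i(x)=\bar f_i(S_{\mathbf 1}x).\tag{6}$$

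Next consider, for all $i$ and all $(c,j)$, the expressions

$$f_i(x)^3-f_i(x),\qquad\sum_{(u,v)\in E_{c,j}}\Lambda_{\kappa(u)}(x)\,\chi\big(f_{i(u)}(x),\bar f_{i(v)}(S_cx)\big).\tag{7}$$

For each such expression $P$, introduce ten more unknowns $g_{P,\nu}$ and the equation

$$P(x)=\sum_{\nu=1}^{10}Z(x_\nu)\,g_{P,\nu}(x),\qquad Z(\xi)=\prod_{\omega\in\Omega}(\xi-\omega).\tag{8}$$

Let $F$ collect all the unknowns. Their number is $O(N/K+|\mathcal R|N/K^2)=O(N/d^{10})$. Equations (6) and (8) have the form (5), and have degree at most $3\Delta$ when $F$ has low degree.

Suppose $F$ is a solution, and color $u$ with $f_{i(u)}(\kappa(u))$. By (8), the expressions (7) vanish on all cells. The first kind forces the colors into $\{0,1,-1\}$. For $(u,v)\in E_{c,j}$, equation (6) gives $\bar f_{i(v)}(S_c\kappa(u))=f_{i(v)}(\kappa(v))$. The second kind, evaluated at $\kappa(u)$, therefore says that $u$ and $v$ have different colors.

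Conversely, take a proper coloring by $\{0,1,-1\}$. Interpolate it by polynomials $f_i$ of degree below $d$ in each variable, using 0 for unused indices, and define $\bar f_i$ by (6). Each $P$ has degree at most $30d$ and vanishes on $\Omega^{10}$. Divide it successively by $Z(x_1),\dots,Z(x_{10})$. The remainder has degree below $d$ in each variable and vanishes on $\Omega^{10}$, so it is zero. The quotients have degree at most $\Delta$ and satisfy (8). □

### 5.2 Polynomials as documents

**Lemma 3.** *There are vectors $a_1,\dots,a_T\in\mathbb F^{10}$, where $T=p^2$, such that:*

*(i) any four of them are linearly independent;*

*(ii) for $t\ne t'$ and $c\in\mathcal R$, the vectors $a_t,\ S_c^\top a_t,\ a_{t'},\ S_c^\top a_{t'}$ are linearly independent.*

*Proof.* Choose the vectors in order. For (i), we exclude the spans of at most three earlier vectors, which together contain at most $T^3p^3=p^9$ points.

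For (ii), we exclude every $a$ with $(\lambda I+\lambda'S_c^\top)a\in U$ for some $(\lambda,\lambda')\ne(0,0)$ and $c\in\mathcal R$. Here $U$ is either $\{0\}$ or the span of $a_{t'}$ and $S_c^\top a_{t'}$ for an earlier $t'$. The kernel of $\lambda I+\lambda'S_c^\top$ is defined by the cyclic equations $\lambda x_\nu+\lambda'c_\nu x_{\nu-1}=0$, so it has dimension at most one. Each condition thus excludes at most $p^3$ points. Up to scaling $(\lambda,\lambda')$, there are at most $(p+1)|\mathcal R|T\le2p^4$ conditions.

Since $p^9+2p^7<p^{10}$, a choice always remains. □

These vectors can be found in time depending only on $p$. Let $H_t=\{x:a_t^\top x=0\}$, and let $W_{t,c}=\{x\in H_t:S_cx\in H_t\}$.

The collection has $T$ layers, with all edges from each layer to the next, and all qualities equal to 1. The documents in layer $t$ are the low-degree maps $F_t:H_t\to\mathbb F^\ell$ that satisfy each equation (5) at every point of the corresponding $W_{t,c}$. The feature vector of a document is the indicator of its graph:

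$$\phi(F_t)=\mathbf 1\big[\{(x,F_t(x)):x\in H_t\}\big]\in\{0,1\}^{\mathbb F^{10}\times\mathbb F^\ell}.$$

It has exactly $p^9$ ones. A thread is a choice $y=(F_1,\dots,F_T)$ of one document from each layer.

Call positions $t\ne t'$ *consistent* if $F_t=F_{t'}$ on the 8-dimensional space $H_t\cap H_{t'}$. The inner product $\phi(F_t)^\top\phi(F_{t'})$ counts the points where the two maps agree. It equals $p^8$ for a consistent pair, and by Schwartz–Zippel it is at most $\Delta p^7$ otherwise. Let $\Gamma_y$ be the graph of consistent pairs, and let $\bar m$ be its average degree. Then

$$\|\phi(y)\|^2\le Tp^9+T\bar m\,p^8+T^2\Delta p^7=p^{11}\Big(1+\Delta+\frac{\bar m}{p}\Big).\tag{9}$$

### 5.3 The consistency graph

It remains to show that $\bar m=O(\Delta p)$ when $J$ is not 3-colorable.

**Lemma 4.** *For every thread $y$, two distinct nonadjacent vertices of $\Gamma_y$ have at most $\Delta$ common neighbors. If $J$ is not 3-colorable, every clique of $\Gamma_y$ has at most $6\Delta p$ vertices.*

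*Proof.* If $t$ and $t'$ are nonadjacent, some coordinate of $F_t-F_{t'}$ is a nonzero polynomial of degree at most $\Delta$ on $H_t\cap H_{t'}$. For each common neighbor $u$, it vanishes on $H_t\cap H_{t'}\cap H_u$. By Lemma 3(i), these are distinct hyperplanes of $H_t\cap H_{t'}$. Each contributes a different linear factor, so there are at most $\Delta$ of them.

Now take a clique, labeled $1,\dots,r$ for convenience. We first build a low-degree $F$ on $\mathbb F^{10}$ that restricts to $F_t$ on $H_t$ for all $t\le r$. Start from $F=0$, and suppose $F$ is correct on $H_1,\dots,H_{t-1}$. On $H_t$, the difference $F_t-F$ vanishes on the distinct hyperplanes $H_u\cap H_t$, $u<t$. Each of its coordinates is therefore zero or of the form

$$g(x)\prod_{u<t}a_u^\top x,\qquad\deg g\le\Delta-(t-1).$$

Extend $g$ to $\mathbb F^{10}$ without raising its degree, and add this product to the corresponding coordinate of $F$. This corrects $F$ on $H_t$ and leaves it unchanged on the earlier hyperplanes.

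For this $F$, the left side of an equation (5) has degree at most $3\Delta$ and vanishes on $\bigcup_{t\le r}W_{t,c}$. By Lemma 3(ii), each $W_{t,c}$ has density $p^{-2}$ in $\mathbb F^{10}$, and each pairwise intersection has density $p^{-4}$. Since $r\le p^2$, the union has density at least

$$\frac r{p^2}-\frac{r^2}{2p^4}\ge\frac r{2p^2}.$$

If $r>6\Delta p$, this exceeds $3\Delta/p$, so every equation holds identically. By Lemma 2, $J$ is then 3-colorable. □

The next lemma is a variant of the counting argument of Kővári, Sós, and Turán (1954).

**Lemma 5.** *Suppose a graph on $T$ vertices has no clique larger than $w$, where $w\ge\Delta+2$, and distinct nonadjacent vertices have at most $\Delta$ common neighbors. Then its average degree satisfies $\bar m\le w+\sqrt{2\Delta T}$.*

*Proof.* Let $U$ be the neighborhood of a vertex $v$, and let $m_v=|U|$. Call a vertex of $U$ *heavy* if it has more than $(m_v+\Delta)/2$ neighbors in $U$. Two heavy vertices have more than $\Delta$ common neighbors, so they are adjacent. Hence at most $w$ vertices are heavy.

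Every other vertex of $U$ is nonadjacent to at least $(m_v-\Delta-2)/2\ge(m_v-w)/2$ other vertices of $U$. So $U$ contains at least $(m_v-w)_+^2/2$ ordered pairs of distinct nonadjacent vertices. Each such pair is counted for at most $\Delta$ choices of $v$. By convexity,

$$\tfrac12T(\bar m-w)_+^2\le\tfrac12\sum_v(m_v-w)_+^2\le\Delta T^2.\qquad\square$$

### 5.4 Completing the proofs

*Proof (of Proposition 2).* Each layer has at most $p^{\ell(\Delta+1)^9}=2^{O(N(\log p)/d)}$ candidate maps. For fixed $p$ and $d$, each can be tested in time polynomial in $N$. The feature dimension is $p^{10+\ell}$. This gives the claimed running time for large $N$.

If $J$ is 3-colorable, the restrictions of a solution $F$ to the hyperplanes are documents, and they are pairwise consistent. Their thread has

$$\|\phi(y)\|^2=Tp^9+T(T-1)p^8\ge p^{12}.$$

In particular, if some layer is empty we may report that $J$ is not 3-colorable.

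If $J$ is not 3-colorable, Lemmas 4 and 5 give $\bar m\le(6\Delta+\sqrt{2\Delta})p$ for every thread. By (9),

$$\|\phi(y)\|^2\le(1+7\Delta+\sqrt{2\Delta})\,p^{11}\le8\Delta p^{11}=240\,d\,p^{11}.\qquad\square$$

*Proof (of Theorem 2).* Put $v_1=p^{12}$ and $v_0=240\,d\,p^{11}$. Take $k$ disjoint copies of the collection, using disjoint feature coordinates. Threads from different copies have nonzero orthogonal features, so $\mathrm{OPT}>0$. If $J$ is 3-colorable, one good thread from each copy gives $\mathrm{OPT}\ge v_1^k$. Otherwise, Hadamard's inequality gives $\mathrm{OPT}\le v_0^k$.

Suppose a $\gamma(T)^k$-approximation runs in time $f(T)s^a$, with $a\ge1$. Choose a constant $C>ac_0/\eta$, and set $d=\lceil C\log p\rceil$. Because $\gamma(T)=o(\sqrt T/\log T)$, we can fix a prime $p$ so large that

$$(2d)^{10}\le p\qquad\text{and}\qquad\gamma(p^2)<\frac p{240d}=\frac{v_1}{v_0}.$$

The returned set then has determinant above $v_0^k$ exactly when $J$ is 3-colorable. Since $p$, $d$ and $k$ are constants, this decides colorability in time $O(2^{\eta N})$, contradicting ETH. □

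*Proof (of Corollary 1).* In the same $k$ copies, give every document an additional constant feature $\rho=kp^5$. (Gillenwater et al. (2012a) use such a feature to adjust repulsion.) Let $\beta=(T\rho)^2$, and let $Q$ be the Gram matrix of $k$ threads before this addition. With unit-length thread features, their determinant is

$$\frac{\det(Q+\beta\mathbf 1\mathbf 1^\top)}{\prod_i(\beta+Q_{ii})}=\frac{\det Q+\beta\,\mathbf 1^\top\operatorname{adj}(Q)\mathbf 1}{\prod_i(\beta+Q_{ii})}.$$

Since $Q_{ii}\le T^2p^9\le\beta/k$, the denominator lies between $\beta^k$ and $e\beta^k$.

If $J$ is 3-colorable, we can make $Q$ diagonal with entries at least $v_1$. The numerator is then at least $k\beta v_1^{k-1}$. If $J$ is not 3-colorable, $\operatorname{adj}(Q)$ is positive semidefinite with diagonal entries at most $v_0^{k-1}$, and $\det Q\le v_0^k\le\beta v_0^{k-1}$. The numerator is then at most $2k^2\beta v_0^{k-1}$.

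The two cases differ by a factor of at least

$$\frac{(v_1/v_0)^{k-1}}{2ek}\ge\Big(\frac{v_1}{11v_0}\Big)^{k-1}.$$

We conclude as in Theorem 2, taking $p$ large enough that $\gamma(p^2)<v_1/(11v_0)$. □

## 6 Analysis

We note three consequences and limits of these results.

- **Trading time for accuracy.** Merging $r$ consecutive positions into one node leaves the kernel unchanged. Theorem 1 then gives a factor of $2500\sqrt{\lceil T/r\rceil}$ per thread in time $s^{O(r)}$. Conversely, let $T=p^2$ with $p$ prime and $(2d)^{10}\le p$. The proof of Theorem 2 shows that, under ETH, a factor below $\sqrt T/(240d)$ per thread in time $O(s^a)$, $a\ge1$, requires $a=\Omega(d/\log T)$.

- **Sampling does not close the gap.** The reduction is deterministic, so Theorem 2 extends to randomized algorithms under the randomized form of ETH. Exact samples are available in polynomial time on the hard instances. Under that hypothesis, no efficient way of selecting or improving samples beats the bound.

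- **Scope.** The results are asymptotic and worst-case. We have not optimized the constant in Theorem 1, and we make no claim about practical performance at lengths such as $T=8$. Theorem 1 concerns the additive model (1) and does not cover the rescaled model of Corollary 1.

## 7 Conclusion

We studied the problem of finding the most probable set of threads under a $k$-SDPP. A multiscale decomposition into detours gives a polynomial-time approximation that loses $O(\sqrt T)$ per thread. Under ETH, a reduction based on polynomials over hyperplanes shows that this is optimal up to a factor of order $\log T$. It remains open whether that logarithm can be removed, and whether a comparable lower bound follows from $\mathrm P\ne\mathrm{NP}$ alone.
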